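# Confusion-Based Online Learning against an Adversary: the Optimal Competitive Ratio and Dimension-Free Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an online learner keep the operator norm of its confusion matrix close to that of the best classifier in hindsight? We settle this question for arbitrary sequences with known class sizes. With $Q$ classes, the optimal competitive ratio is $(\frac12+o(1))\ln Q/\ln\ln Q$. A small confusion can nevertheless be guaranteed however many classes there are. If the best classifier has a small confusion $\lambda$, the learner can secure a confusion of order $\lambda\ln(1/\lambda)/\ln\ln(1/\lambda)$, and no better order is possible uniformly in $Q$. Our finite-sample remainder has the optimal exponent $1/4$. For linear and kernel classifiers, we also give a dimension-free algorithm whose updates are in closed form.

## 1 Introduction

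This paper determines how well the confusion matrix can be controlled online. Ralaivola [15] proposed to judge a multiclass learner by the operator norm of this matrix, a criterion that treats rare and frequent classes alike and penalizes systematic errors. It has also been studied in PAC-Bayesian analysis [11], boosting [9] and robust fairness [6]. The bounds of [15] compare the risk of a learner with its own empirical confusion. They do not say whether that confusion can be made small, and they grow with the number of classes. Accordingly, [15] closes by asking for a regret analysis of its algorithm `COPA`, and for a treatment of infinite-dimensional confusion matrices. We address the problem behind both questions: what can *any* online learner guarantee relative to the best classifier, and what survives as the number of classes tends to infinity?

**Contributions.** First, we show that vanishing regret is impossible and find the optimal competitive ratio, including its leading constant. Second, we determine the optimal guarantee up to universal constants, jointly in the number $Q$ of classes and the confusion $\lambda$ of the best classifier. For large $Q$ and small $\lambda$, it is
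$$\lambda\,\frac{\ln R}{\ln\ln R},\qquad R=\min\{Q,1/\lambda\}.$$
Third, for $T$ examples in balanced classes and a hypothesis set $\mathcal H$, our remainder is governed by $((\ln|\mathcal H|+Q)/T)^{1/4}$. The complexity of $\mathcal H$ is thus compared with the *total* sample size, and we show that the exponent is optimal. Finally, we give a perceptron-type algorithm with a dimension-free guarantee in terms of the hinge confusion.

**Outline of the paper.** Section 2 states the problem and relates it to earlier work. Section 3 gives the algorithms and their guarantees, and Section 4 the lower bounds. Two lemmas on nonnegative matrices are proved in the appendix.

## 2 Problem and Motivation

### 2.1 Notation

The labels are $\mathcal Y=\{1,\dots,Q\}$, with $Q\ge2$. At round $t$, the learner receives $x_t$, announces a distribution $z_t$ on $\mathcal Y$, and receives $y_t$. The sequence is arbitrary, and $y_t$ may depend on $z_t$. Class $p$ occurs $T_p\ge1$ times, and $m=\min_pT_p$. The numbers $T_p$ are known to the learner, as they are in the objective of `COPA`.

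The confusion matrix $\widehat{\mathcal C}$ of the learner has zero diagonal and entries
$$\widehat{\mathcal C}_{pq}=\frac1{T_p}\sum_{t:\,y_t=p}z_t(q),\qquad p\ne q.$$
As usual for Gibbs classifiers, it counts probabilities rather than sampled labels.

Let $\mathcal H$ be a finite set of classifiers. For a distribution $\rho$ on $\mathcal H$, the matrix $\widehat{\mathcal C}(\rho)$ is defined in the same way, with $z_t(q)=\rho\{h:h(x_t)=q\}$. We write $\widehat{\mathcal C}(h)$ when $\rho$ is a point mass. Our upper bounds hold against mixtures, and our lower bounds hold against single classifiers.

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. Inequalities between vectors or matrices are entrywise. We write $\chi_{[\cdot]}$ for indicators, $|s|_+=\max(0,s)$ and $\ln_+s=|\ln s|_+$. For nonnegative $Q\times Q$ matrices, we use the standard facts
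$$A\le B\Rightarrow\|A\|\le\|B\|,\qquad \|B\mathbf 1\|\le\sqrt Q\,\|B\|,\qquad \|B\|^2\le\Big(\max_p\sum_qB_{pq}\Big)\Big(\max_q\sum_pB_{pq}\Big).\tag{1}$$
By the second, $\|\widehat{\mathcal C}\|$ bounds the root mean square of the class error rates.

### 2.2 From Regret to the Competitive Ratio

**Definition 1** (Competitive ratio). The ratio $r_Q$ is the infimum of the numbers $r$ with the following property. For every finite $\mathcal H$, some learner satisfies
$$\|\widehat{\mathcal C}\|\le r\min_{h\in\mathcal H}\|\widehat{\mathcal C}(h)\|+o(1)\quad\text{as }m\to\infty,$$
uniformly over sequences.

For stochastic data, vanishing regret is known for concave and smooth utilities of the confusion matrix [10]. Against an adversary, the closest work is that of Kesselheim and Singla [8]. They show that for general vector costs in dimension $n$, the optimal ratio in the maximum norm is $\Theta(\ln n)$. Kesselheim, Molinaro and Singla [7] extend this approach to norms that have a supermodular power. Even Schatten norms have this property on nonnegative matrices, so the benchmark from that line of work is a ratio $O(\ln Q)$ with a remainder depending on $Q$.

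To do better, we use a feature of the confusion norm. Say that the learner *guesses* when $z_t$ is uniform. If it guesses on a fraction $g_p$ of each class $p$, these rounds contribute at most $g\mathbf 1^\top/Q$ to $\widehat{\mathcal C}$, and
$$\|g\mathbf 1^\top/Q\|=\|g\|/\sqrt Q.\tag{2}$$
Always guessing gives confusion $1-1/Q$, but guessing on a small proportion of the classes is cheap. Guessing therefore plays the role of abstention in online learning [12, 16], or of rejection in load balancing, which is known to remove the dependence on the number of machines [3]. Here every wrong guess is counted in the performance measure.

*Remark 1.* Some knowledge of the class sizes is necessary. Take two classes, and two hypotheses that disagree on a single instance. Repeat that instance, always giving a label to which the learner assigns probability at most $1/2$, until one class has $n$ examples. Then complete the other class to $n^2$ examples, on which both hypotheses are right. The learner has confusion at least $1/2$, while one hypothesis has confusion at most $1/n$.

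## 3 Bounds on the Confusion against an Adversary

### 3.1 A Potential for the Operator Norm

**Definition 2.** Let $\varphi(s)=s^2(1-\ln s^2)$, with $\varphi(0)=0$. For a nonnegative $Q\times Q$ matrix $B$, set
$$\Phi(B)=\max_{u,v\in\mathbb R_+^Q}\Big\{2u^\top Bv+\sum_p\varphi(u_p)+\sum_q\varphi(v_q)\Big\}.\tag{3}$$

This is a functional of logarithmic Sobolev type. Its maximizer will set the price of each mistake.

**Lemma 1.** *The maximizer $(u(B),v(B))$ in (3) is unique. Its coordinates are at least $1$ and are nondecreasing in $B$. For $A,B\ge0$,*
$$\Phi(B)=\|u(B)\|^2+\|v(B)\|^2,\qquad \|B\|\le\ln\Phi(B),\qquad \Phi(A+B)\le e^{\|A\|}\Phi(B).$$

Since $\Phi(0)=2Q$, the middle inequality alone cannot give a dimension-free bound. The next lemma does. Regard the rows and columns as $2Q$ distinct indices. For a set $V$ of indices, let $B_V$ keep the entries of $B$ whose row and column both lie in $V$, and be zero elsewhere.

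**Lemma 2** (Localization). *Let $K\ge2$, and let $B\ge0$ have all row and column sums at most $K$. Suppose that for every $V$,*
$$\Phi(B_V)\le2Q+2K\sum_{\text{columns }q\in V}v_q(B_V).$$
*Then $\|B\|\le7+12\ln K$.*

### 3.2 New Results

Our first algorithm is `COSMA`, for COnfusion SuperMAjority. It takes a prior $\pi$ on $\mathcal H$, a complexity budget $d\ge0$ and a real parameter $k\ge2$. Set
$$\Delta=\Big(\frac{d+Q}{mQ}\Big)^{1/4},\qquad \eta=m\Delta^2,\qquad M=40k^3e^k,\qquad \mathcal G=\{\Delta(1+1/k)^j:j=0,1,\dots\}.$$
We assume $\Delta\le1$, since otherwise always guessing satisfies the bounds below.

The algorithm predicts a label only when a weighted vote for it is nearly unanimous. It charges each mistake to the predicted label, and closes a label once its charge reaches $1$. The voting weights follow the idea of specialists [5]: here a specialist is a hypothesis together with a subset of the labels.

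---

**Algorithm 1** `COSMA`

Start with a matrix $B=0$, charges $P_q=0$ and scores $\xi_q(h)=0$. A label $q$ is *open* while $P_q<1$. At round $t$:

1. For each $q$, form the distribution $\nu_q(h)\propto\pi(h)\,e^{\eta\xi_q(h)}\prod_{r\ne q}(1+e^{\eta\xi_r(h)})$.
2. If some open $q$ has $\nu_q\{h:h(x_t)\ne q\}\le1/M$, predict any such $q$. Otherwise guess. Receive $p=y_t$.
3. If a label $q\ne p$ was predicted, call the round a *mistake* and proceed as follows.
   - Let $E_t$ be the matrix with entry $1/T_p$ at $(p,q)$ and zeros elsewhere.
   - Let $\varepsilon_t$ be the least element of $\mathcal G$ with $\|P\|\le M\varepsilon_t\sqrt Q$, and put $\theta_t=2(k-1)/\varepsilon_t$.
   - Put $U_t=u_p(\theta_t(B+E_t))$ and $a_t=\min\{U_t,\Delta^{-2}\}/T_p$.
   - If $U_t\le\Delta^{-2}$, *record* the mistake by adding $E_t$ to $B$.
   - In either case, add $a_t$ to $P_q$, and add $a_t(\chi_{[h(x_t)\ne q]}-2/M)$ to each $\xi_q(h)$.
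4. If the round was a guess and $p$ is open, add $\big(1/(2M)-\chi_{[h(x_t)\ne p]}\big)/T_p$ to each $\xi_p(h)$.

---

**Theorem 1.** *Consider any sequence in which each class $p$ occurs at most $T_p$ times. For every $\rho$ with $\mathrm{KL}(\rho\|\pi)\le d$ and every $\varepsilon\ge\max\{\|\widehat{\mathcal C}(\rho)\|,\Delta\}$, `COSMA` satisfies*
$$\|\widehat{\mathcal C}\|\le\Big(\frac{k+1}{2k(k-1)}\min\Big\{\ln Q,\ 12\ln_+\frac1\varepsilon\Big\}+720\,k^3e^k\Big)\,\varepsilon .$$

*Proof.* Let $\bar\varepsilon$ be the least element of $\mathcal G$ that is at least $\varepsilon$, so that $\bar\varepsilon\le(1+1/k)\varepsilon$. Put
$$\theta=2(k-1)/\bar\varepsilon,\qquad\sigma=\bar\varepsilon\sqrt Q.$$
Write $q_t$ for the label predicted at a mistake $t$. For a set $J$ of mistakes, let $E_J=\sum_{t\in J}E_t$, and let $P(J)$ be the vector of charges due to $J$.

Call a mistake *shared* if $\rho\{h:h(x_t)\ne q_t\}\le1/k$. Let $P^0$ be the vector of charges due to unshared mistakes. Let $G_p$ be the number of guesses made on class $p$ while $p$ was open, divided by $T_p$. Since $m\ge\Delta^{-4}$, we always have
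$$1/T_{y_t}\le a_t\le1/\eta\le\Delta^2,\qquad P_q\le2,\qquad G_q\le1.\tag{4}$$

**Step 1: the vote controls unshared mistakes and guesses.** We show that at all times
$$\Big\|\frac{P^0}k+\frac G{2M}\Big\|\le\frac2M\|P\|+3\sigma.\tag{5}$$
Let $Z=\mathsf E_\pi\prod_q(1+e^{\eta\xi_q(h)})$. A round changes at most one of the functions $\xi_q$. If it adds $\zeta$ to $\xi_q$, the change in $Z$ has the sign of $\mathsf E_{\nu_q}e^{\eta\zeta}-1$.

At a mistake, put $s=\eta a_t\le1$. The prediction rule and the inequality $e^s-1\le2s$ give
$$\mathsf E_{\nu_q}e^{\eta\zeta}\le e^{-2s/M}(1+2s/M)\le1.$$
At a guess with $p$ open, put $s=\eta/T_p\le1$. We have $\nu_p\{h:h(x_t)\ne p\}>1/M$ and $1-e^{-s}\ge s/2$, so
$$\mathsf E_{\nu_p}e^{\eta\zeta}\le e^{s/(2M)}\big(1-s/(2M)\big)\le1.$$
Hence $Z\le2^Q$ throughout.

Let $\bar\xi_q=\mathsf E_\rho\xi_q$ and $A=\{q:\bar\xi_q>0\}$. The function $f=\eta\sum_{q\in A}\xi_q$ satisfies $\mathsf E_\pi e^f\le Z$. The change-of-measure inequality $\mathsf E_\rho f\le\mathrm{KL}(\rho\|\pi)+\ln\mathsf E_\pi e^f$ therefore gives
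$$\sum_q|\bar\xi_q|_+\le(d+Q)/\eta=Q\Delta^2.$$
As $\bar\xi_q\le P_q+G_q\le3$, the positive part of $\bar\xi$ has norm at most $\sqrt3\,\sigma$. On the other hand, the updates give
$$\bar\xi\ \ge\ \frac{P^0}k-\frac{2P}M+\frac G{2M}-\widehat{\mathcal C}(\rho)\mathbf 1 .$$
Since $\|\widehat{\mathcal C}(\rho)\mathbf 1\|\le\sigma$ by (1), this proves (5).

**Step 2: charges control the potential.** Let $J$ be any set of recorded mistakes with $\theta_t\ge\theta$ for all $t\in J$. We show that
$$\Phi(\theta E_J)\le2Q+2\theta\langle v(\theta E_J),P(J)\rangle,\qquad \sqrt{\Phi(\theta E_J)}\le\sqrt{2Q}+2\theta\|P(J)\|.\tag{6}$$
Put $J_t=J\cap[1,t]$. For $t\in J$, use the maximizer for $\theta E_{J_t}$ as a candidate in the maximum defining $\Phi(\theta E_{J_{t-1}})$. This gives
$$\Phi(\theta E_{J_t})-\Phi(\theta E_{J_{t-1}})\le\frac{2\theta}{T_{y_t}}\,u_{y_t}(\theta E_{J_t})\,v_{q_t}(\theta E_{J_t})\le2\theta a_t\,v_{q_t}(\theta E_J).$$
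The last step uses monotonicity: $\theta E_{J_t}$ is dominated by the matrix that defines $U_t$, and $a_t=U_t/T_{y_t}$ for a recorded mistake. Summing over $t$ proves the first inequality in (6). The second follows on dividing by $\sqrt\Phi$, since $\|v\|\le\sqrt\Phi$ and $\Phi\ge2Q$.

**Step 3: at all times, $\|P\|\le M\sigma$.** Suppose not, and stop just after the first violation. Every mistake so far has $\varepsilon_t\le\bar\varepsilon$, and $\|P\|\le(M+1)\sigma$ by (4). By (5),
$$\|P^0\|\le6k\sigma.$$

Call a mistake *old* if $\varepsilon_t<\bar\varepsilon$. The old mistakes form an initial segment, and before the last of them $\|P\|\le M\sigma k/(k+1)$. Their charges thus have norm at most $(Mk/(k+1)+1)\sigma$.

It remains to treat the shared mistakes that are not old. Let $S$ be the set of all shared mistakes, and $I$ the set of recorded ones. By definition $E_S\le\frac k{k-1}\widehat{\mathcal C}(\rho)$, so
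$$\|E_S\|\le2\bar\varepsilon,\qquad\theta\|E_S\|\le2k.$$
Put $\bar u=u(\theta E_{I\cup S})$. Lemma 1 and (6) give
$$\|\bar u\|\le e^k\sqrt{\Phi(\theta E_{I\setminus S})}\le e^k\big(\sqrt{2Q}+2\theta\|P^0\|\big).$$
If $t\in S$ is not old, then $\theta_t=\theta$, and $a_t\le\bar u_{y_t}/T_{y_t}$ by monotonicity. The charges of these mistakes are therefore dominated by $E_S^\top\bar u$, whose norm is at most $e^k(3+24k^2)\sigma$.

Adding the three contributions and using $k\ge2$,
$$\frac{\|P\|}\sigma\le M-\frac M{k+1}+1+6k+e^k(3+24k^2)\le M-\frac{80}3k^2e^k+26k^2e^k<M.$$
This is a contradiction. In particular, every mistake has $\theta_t\ge\theta$.

**Step 4: the confusion matrix.** Split $\widehat{\mathcal C}$ into guesses, unrecorded mistakes and recorded mistakes.

The guessing rate $g_p$ equals $G_p$ if $p$ is never closed. Otherwise $g_p\le1\le P_p$. Step 3 and (5) give $\|G\|\le10M\sigma$. By (2), the guesses contribute norm at most $11M\bar\varepsilon$.

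An unrecorded mistake has $a_t=\Delta^{-2}/T_{y_t}$. These mistakes therefore form a matrix with column sums at most $2\Delta^2$ and row sums at most $1$. By (1), its norm is at most $\sqrt2\,\bar\varepsilon$.

For the final recorded matrix $B$, Lemma 1, (6) and Step 3 give
$$\theta\|B\|\le2\ln\big(\sqrt{2Q}+2\theta M\sigma\big)\le\ln Q+2\ln(4kM).$$
Lemma 2 also applies to $\theta B$, with $K=4k\max\{1,1/\varepsilon\}\ge2\theta$. Indeed, the row and column sums of $B$ are at most $2$ by (4). The condition on $V$ follows from $P_q\le2$ and (6), applied to the recorded mistakes whose row and column lie in $V$. Hence
$$\theta\|B\|\le12\ln_+(1/\varepsilon)+7+12\ln(4k).$$

Both $2\ln(4kM)$ and $7+12\ln(4k)$ are at most $M$, and $1/\theta\le\bar\varepsilon/2$. Altogether,
$$\|\widehat{\mathcal C}\|\le\Big(\frac{\min\{\ln Q,12\ln_+(1/\varepsilon)\}}{2(k-1)}+12M\Big)\bar\varepsilon,$$
and $\bar\varepsilon\le(1+1/k)\varepsilon$ concludes the proof. $\square$

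To read off the rates, define the increasing function $L(R)=\ln(R+16)/\ln\ln(R+16)$ for $R\ge0$.

**Corollary 1.** *Let $d=\ln|\mathcal H|$ and $\varepsilon^*=\max\{\min_\rho\|\widehat{\mathcal C}(\rho)\|,\Delta\}$. Each of the following bounds is achieved on all sequences by a learner that does not know $\varepsilon^*$:*
$$\text{(a)}\quad\|\widehat{\mathcal C}\|\le\Big(\frac12+o(1)\Big)\frac{\ln Q}{\ln\ln Q}\,\varepsilon^*,\qquad\qquad\text{(b)}\quad\|\widehat{\mathcal C}\|\le c_0\,\varepsilon^*L\big(\min\{Q,1/\varepsilon^*\}\big).$$
*Here the $o(1)$ term depends only on $Q$, and $c_0$ is a universal constant.*

*Proof.* Take $\pi$ uniform, so that every $\rho$ is admissible. For (a), take $k=\ln\ln Q-5\ln\ln\ln Q$ when $Q$ is large. Then $k^3e^k\le\ln Q/(\ln\ln Q)^2$.

For (b), suppose first that some $\varepsilon\ge\varepsilon^*$ is known. Put $R=\min\{Q,1/\varepsilon\}$ and $k=\max\{2,\frac12\ln\ln(R+16)\}$. Theorem 1 gives the bound $O(\varepsilon L(R))$.

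In general, start with $\varepsilon=2\Delta$. Whenever $\min_\rho\|\widehat{\mathcal C}(\rho)\|$, computed on all rounds so far, exceeds $\varepsilon/2$, double $\varepsilon$ and restart. One round increases this minimum by at most $1/m\le\varepsilon/2$, so Theorem 1 applies to every run. The last value of $\varepsilon$ is at most $4\varepsilon^*$. Since $L(2^iR)\le L(R)+i$, summing over the runs gives (b). $\square$

### 3.3 Online Learning with COPE

`COSMA` enumerates $\mathcal H$ and solves (3) at each mistake. For linear classifiers, both can be avoided. Let the instances lie in the unit ball of a Hilbert space. For $W=(w_1,\dots,w_Q)$, define a matrix $\widehat{\mathcal C}_\ell(W)$ with zero diagonal, and a vector $\ell^+(W)$, by
$$\widehat{\mathcal C}_\ell(W)_{pq}=\frac1{T_p}\sum_{t:\,y_t=p}|1+\langle w_q,x_t\rangle|_+,\qquad \ell^+_p(W)=\frac1{T_p}\sum_{t:\,y_t=p}|1-\langle w_p,x_t\rangle|_+ .$$
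The matrix uses the hinge loss of [15], rescaled to margin one. Under the constraint $\sum_qw_q=0$ of [15], which we do not impose, $\ell^+(W)\le\widehat{\mathcal C}_\ell(W)\mathbf 1$.

Our second algorithm is `COPE`, for COnfusion PErceptron. It replaces the maximizer of (3) by class weights updated in the manner of Oja's rule [14]. It uses instances only through inner products, so it can be run with a kernel.

---

**Algorithm 2** `COPE`

Given $0<\varepsilon\le1/5$, put $\theta=1/(5\varepsilon)$. Start with $\hat w_q=0$, $u_q=v_q=1$ and $P_q=0$. A label $q$ is open while $P_q<1$. At round $t$:

1. Predict any open $q$ with $\langle\hat w_q,x_t\rangle>0$. If there is none, guess. Receive $p=y_t$.
2. If a label $q\ne p$ was predicted, put $a=u_p/T_p$ and $s=\theta/T_p$, and update
$$\hat w_q\leftarrow\hat w_q-ax_t,\qquad P_q\leftarrow P_q+a,$$
$$(u_p,v_q)\leftarrow(u_p\cosh s+v_q\sinh s,\ v_q\cosh s+u_p\sinh s).$$
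3. If the round was a guess and $p$ is open, update $\hat w_p\leftarrow\hat w_p+x_t/T_p$.

---

**Theorem 2.** *Suppose that $m\ge\varepsilon^{-2}$ and that some $W$ satisfies*
$$\|\widehat{\mathcal C}_\ell(W)\|\le\varepsilon,\qquad\|\ell^+(W)\|\le\varepsilon\sqrt Q,\qquad\sum_q\|w_q\|^2\le\varepsilon^4mQ.$$
*Then `COPE` has*
$$\|\widehat{\mathcal C}\|\le5\varepsilon+\tfrac52\,\varepsilon\min\{\ln(9Q),\ 3\ln(1/\varepsilon)\}.$$

*Proof.* The update of $(u_p,v_q)$ follows the flow $\dot u_p=v_q$, $\dot v_q=u_p$ for time $s$. It increases both weights and preserves $u_p^2-v_q^2$, so $\|u\|=\|v\|$ at all times.

Let $f_p\le1$ be the fraction of class $p$ seen so far. We claim that
$$P_q\le2,\qquad v_q\le1+2\theta P_q\le5\theta,\qquad u_p\le1+5\theta^2f_p\le6\theta^2.$$
Assume this before a mistake, and recall that $1\le\theta^2\le m/25$. Then $a\le6\theta^2/m\le1$, so $P_q$ stays at most $2$. Also $s\le1$ and $sv_q\le1\le u_p$. Thus $v_q$ increases by at most $0.6s^2v_q+1.2su_p\le2\theta a$. Finally, $u_p$ increases by at most $5\theta s=5\theta^2/T_p$. The claim follows by induction.

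We now use the perceptron argument [13]. Define $G$ as in Theorem 1. Each update of $\hat w_q$ has nonpositive inner product with the current $\hat w_q$. The step sizes are at most $6\theta^2/m$ and sum to $P_q+G_q\le3$. Hence $\|\hat w_q\|^2\le18\theta^2/m$. With $u$ denoting the final weights, we also have
$$\langle\hat w_q,w_q\rangle\ge P_q+G_q-\big(\widehat{\mathcal C}_\ell(W)^\top u\big)_q-\ell^+_q(W).$$
Since $\|u\|=\|v\|\le\sqrt Q+2\theta\|P\|$, it follows that
$$\|P+G\|\le\varepsilon\|u\|+\varepsilon\sqrt Q+\sqrt{18}\,\theta\varepsilon^2\sqrt Q\le3\varepsilon\sqrt Q+\tfrac25\|P\|.$$
Therefore $\|P+G\|\le5\varepsilon\sqrt Q$ and $\|u\|=\|v\|\le3\sqrt Q$. As before $g\le P+G$, so the guesses contribute norm at most $5\varepsilon$.

Let $B$ be the matrix of mistakes. We bound its norm by the argument behind the variational formula of Donsker and Varadhan [4]. For nonnegative unit vectors $\alpha,\beta$, along the flow,
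$$\frac{d}{ds}\big(\alpha_p^2\ln u_p+\beta_q^2\ln v_q\big)=\alpha_p^2\frac{v_q}{u_p}+\beta_q^2\frac{u_p}{v_q}\ge2\alpha_p\beta_q.$$
Integrating and summing over the mistakes gives
$$2\theta\,\alpha^\top B\beta\le\sum_p\alpha_p^2\ln u_p+\sum_q\beta_q^2\ln v_q\le\min\{\ln(9Q),\ln(30\theta^3)\}.$$
Maximize over $\alpha,\beta$, and note that $30\theta^3\le\varepsilon^{-3}$. $\square$

## 4 Matching Lower Bounds

We may assume that $z_t$ is a deterministic function of the inputs so far. For a learner with internal randomness, apply the constructions to its mean prediction. This produces a fixed sequence, on which Jensen's inequality gives the same lower bound for $\mathsf E\|\widehat{\mathcal C}\|$.

Both constructions use a *duel* between two labels $p$ and $q$, with quotas $(\alpha,\beta)$ and tolerance $\delta$. At each round of the duel, the adversary gives label $p$ if $z_t(q)\ge1-\delta$, and label $q$ otherwise. The duel ends as soon as one of two events occurs.

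- It has used a fraction at least $\alpha$ of class $p$. The learner has *insisted*, and $\widehat{\mathcal C}_{pq}$ has grown by at least $(1-\delta)\alpha$.
- It has used a fraction at least $\beta$ of class $q$. The learner has *yielded*, and the sum of row $q$ has grown by at least $\delta\beta$.

After all duels, each class is completed to its prescribed size with instances on which every hypothesis is right.

**Theorem 3.** *Let $n\ge1$ be an integer, $0<\delta\le1/2$, $\mu>0$ and $b=4n/\delta^3$. Suppose that $b^n\le\min\{\sqrt Q,1/(2\mu)\}$. There is a set $\mathcal H$ of at most $n^Q$ classifiers with the following property. For all class sizes with $m\ge Q/(\delta\mu)$ and every learner, some sequence has*
$$\min_{h\in\mathcal H}\|\widehat{\mathcal C}(h)\|\le(1+2\delta)\mu,\qquad\|\widehat{\mathcal C}\|\ge(1-\delta)^2n\mu.$$

*Proof.* As in lower bounds for load balancing [1], the adversary works on a shrinking set. For $1\le j\le n$, put
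$$s_j=\mu b^j,\qquad N_j=\lceil Qn\delta^{-4}b^{-2j}\rceil\le2Qn\delta^{-4}b^{-2j},$$
where the inequality holds because $b^{2j}\le Q$. In particular $N_1\le Q/2$. Fix $N_1$ disjoint pairs of labels $(p_i,q_i)$, all initially active.

At stage $j$, each of the $N_j$ active pairs plays $Q$ duels with quotas $(\mu/Q,s_j/Q)$ and tolerance $\delta$. The $r$th duel repeats the instance $(i,j,r)$. Let $f_{ij}$ be the fraction of these duels in which the learner yields. If $j<n$, the $N_{j+1}$ active pairs with smallest $\sum_{l\le j}f_{il}$ remain active.

A duel exceeds a quota by at most $1/m\le\delta\mu/Q$. Since $b\ge32$, we have $(1+\delta)\sum_{l\le j}s_l\le2s_j\le1$. The class sizes are therefore respected.

*The best hypothesis.* For each map $J$ from the pairs to $\{1,\dots,n\}$, let $h_J(i,j,r)$ equal $q_i$ if $j=J(i)$, and $r$ otherwise. These classifiers form $\mathcal H$. Choose $J(i)$ to be the last stage at which pair $i$ is active.

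At these last stages, $h_J$ errs only in the entries $(p_i,q_i)$, which lie in distinct rows and columns. They contribute norm at most $(1+\delta)\mu$. If $J(i)\ge2$, the earlier stages contribute at most $2s_{J(i)-1}/Q$ to each entry of rows $p_i$ and $q_i$. The squared Frobenius norm of this second part is at most
$$\sum_{j=2}^n\frac{8N_js_{j-1}^2}Q\le\frac{16n^2\mu^2}{\delta^4b^2}=\delta^2\mu^2.$$
Thus $\|\widehat{\mathcal C}(h_J)\|\le(1+2\delta)\mu$.

*The learner.* We may assume $\|\widehat{\mathcal C}\|\le n\mu$. Let $\bar f_j$ be the mean of $f_{ij}$ over the pairs active at stage $j$. Row $q_i$ has sum at least $\delta\sum_{j\le J(i)}f_{ij}s_j$, so (1) gives
$$Qn^2\mu^2\ge\|\widehat{\mathcal C}\mathbf 1\|^2\ge\delta^2\sum_jN_js_j^2\bar f_j^{\,2}\ge\frac{Qn\mu^2}{\delta^2}\sum_j\bar f_j^{\,2}.$$
By Cauchy–Schwarz, $\sum_j\bar f_j\le\delta n$. Selecting the pairs with smallest sums never increases the mean of those sums. Hence some pair active at stage $n$ has $\sum_jf_{ij}\le\delta n$. Its entry $(p_i,q_i)$ is at least $(1-\delta)\mu\,(n-\delta n)$. $\square$

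**Corollary 2.** *As $Q\to\infty$,*
$$r_Q=\Big(\frac12+o(1)\Big)\frac{\ln Q}{\ln\ln Q}.$$
*Moreover, let $Q\ge2^{10}$ and $0<\lambda\le1/32$, and consider sequences with $\min_h\|\widehat{\mathcal C}(h)\|\le\lambda$. The least confusion that can be guaranteed as $m\to\infty$, in the worst case over finite $\mathcal H$, is $\Theta\big(\lambda L(\min\{Q,1/\lambda\})\big)$, with universal constants.*

*Proof.* The upper bounds follow from Corollary 1. For the lower bounds, take the largest admissible $n$ in Theorem 3.

With $\delta=1/\ln\ln Q$ and $\mu=1/(2\sqrt Q)$, we get $n=(\frac12+o(1))\ln Q/\ln\ln Q$, which proves the first claim.

With $\delta=1/2$ and $\mu=\lambda/2$, the condition reads $(32n)^n\le\min\{\sqrt Q,1/\lambda\}$. The learner has confusion at least $n\lambda/8$, which proves the second. $\square$

We turn to the remainder $\Delta$.

**Theorem 4.** *Let $c\ge3$ be an integer and $Q\ge c^2$. Let all classes have size $m\ge c^2$, a multiple of $c$. There is a set $\mathcal H$ with*
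$$\Delta^4=\frac{\ln|\mathcal H|+Q}{mQ}\le\frac{3+2\ln(c+1)}{c^2}$$
*such that every learner has $\|\widehat{\mathcal C}\|\ge1/\sqrt{8c}$ on some sequence that a member of $\mathcal H$ labels perfectly.*

*Proof.* Put $N=\lceil Q/c^2\rceil\le2Q/c^2$. Form $N$ disjoint groups, each made of a central label and $c$ other labels. This is possible because $N(c+1)\le Q$.

In each group, the central label $p$ plays one duel against each other label $q$, with quotas $(1/c,1)$ and tolerance $1/2$. The $i$th round of that duel uses the fresh instance $(q,i)$. Since $c$ divides $m$, no quota is exceeded.

The labels of a duel form a prefix of a word with $m/c$ letters $p$ and $m$ letters $q$. There are at most $(e(c+1))^{m/c}$ such words. Let $\mathcal H$ contain one classifier for each choice of a word in every duel. One of them is perfect, and $\ln|\mathcal H|\le Nm\ln(e(c+1))$, which gives the bound on $\Delta$.

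If the learner insists in at least $c/2$ duels of some group, the central row has norm at least $\sqrt{c/2}/(2c)=1/\sqrt{8c}$. Otherwise at least $Nc/2$ rows have sum at least $1/2$. Then (1) gives $\|\widehat{\mathcal C}\|\ge\frac12\sqrt{Nc/(2Q)}\ge1/\sqrt{8c}$. $\square$

Letting $c\to\infty$ shows that no remainder $O(\Delta^{1+a})$ with $a>0$ is possible, even when $\mathcal H$ contains a perfect classifier.

## 5 Conclusion

We have determined the price of minimizing the confusion norm online. It is a factor $(\frac12+o(1))\ln Q/\ln\ln Q$, which is below the logarithmic ratio that general vector costs force [8]. At a fixed confusion level, the price stays bounded as the number of classes grows.

Several questions remain. We know the dimension-free guarantee up to a constant, and the remainder up to logarithmic factors. The constants of Theorem 1 are large, so its gain over $\ln Q$ is asymptotic. `COPE` has small constants and cheap updates, but its factor is a full logarithm, and we do not know whether an efficient linear learner can attain the optimal ratio. Finally, our lower bounds apply to `COPA` as to any learner, but our upper bounds concern different algorithms.

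## Appendix

Write $\omega=(u,v)\in\mathbb R_+^{2Q}$, and let
$$\mathcal D(B)=\begin{bmatrix}0&B\\B^\top&0\end{bmatrix}$$
be the dilation of $B$. Its largest eigenvalue is $\|B\|$, and for $B\ge0$ this eigenvalue has a nonnegative eigenvector. The objective in (3) is
$$F(B,\omega)=\omega^\top\mathcal D(B)\omega+\sum_i\varphi(\omega_i).$$

*Proof of Lemma 1.* In the variables $\omega_i^2$, the function $F$ is continuous and strictly concave, because geometric means are concave and $a(1-\ln a)$ is strictly concave. It tends to $-\infty$ at infinity. The maximizer therefore exists and is unique. Since $\varphi$ is largest at $1$, where it equals $1$, the coordinate of any zero row or column is $1$.

Monotonicity follows from the lattice argument of Topkis [17]. Let $B\le B'$ have maximizers $\omega,\omega'$, and write $\vee,\wedge$ for the coordinatewise maximum and minimum. The rearrangement inequality gives
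$$F(B,\omega\vee\omega')+F(B,\omega\wedge\omega')\ge F(B,\omega)+F(B,\omega').$$
By optimality of $\omega$, we get $F(B,\omega\vee\omega')\ge F(B,\omega')$. As $B'-B\ge0$, the same holds with $B'$ in place of $B$. Uniqueness then gives $\omega\vee\omega'=\omega'$. Comparing with the zero matrix shows that all coordinates are at least $1$.

For a unit vector $\omega\ge0$, put
$$\Lambda(B,\omega)=\omega^\top\mathcal D(B)\omega-\sum_i\omega_i^2\ln\omega_i^2.$$
Then $F(B,\sqrt s\,\omega)=s(\Lambda+1-\ln s)$. This is largest at $s=e^\Lambda$, where it equals $s$. Hence $\Phi(B)$ is the squared norm of the maximizer, and
$$\ln\Phi(B)=\max_{\omega\ge0,\ \|\omega\|=1}\Lambda(B,\omega).$$
The entropy term is nonnegative, which gives $\|B\|\le\ln\Phi(B)$. Finally, $\Lambda(A+B,\omega)\le\|A\|+\Lambda(B,\omega)$ gives the last claim. $\square$

*Proof of Lemma 2.* Fix a nonempty $V$ and put $\Psi=\Phi(B_V)-(2Q-|V|)$. The maximizer for $B_V$ equals $1$ outside $V$. So $\Psi$ is its squared norm on $V$, and $\Psi\ge|V|$. The hypothesis and Cauchy–Schwarz give $\Psi\le|V|+2K\sqrt{|V|\Psi}$, whence $\Psi\le9K^2|V|$.

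Let $\omega'\ge0$ be a unit vector supported on $V$. Evaluate $F(B_V,\cdot)$ at the vector equal to $\sqrt s\,\omega'$ on $V$ and to $1$ elsewhere, and optimize over $s$. This shows that
$$e^{\Lambda(B,\omega')}\le\Psi\le9K^2|V|.\tag{7}$$

We choose $V$ by a level-set argument in the spirit of Bilu and Linial [2]. Let $\omega\ge0$ be a unit vector with $\omega^\top\mathcal D(B)\omega=\|B\|$. The terms of this quadratic form in which one coordinate is at most $1/K$ times the other contribute at most
$$2\sum_i\frac{\omega_i^2}K\sum_j\mathcal D(B)_{ij}\le2.$$
For each $a\in\{0,1\}$, partition the support of $\omega$ according to the value of $\lfloor(a+\log_K\omega_i)/2\rfloor$. Two coordinates whose ratio lies strictly between $1/K$ and $K$ are separated by at most one of these two partitions. So for one partition, the terms within blocks sum to at least $\|B\|/2-1$. For some block $V$ of that partition, the normalized restriction $\omega'$ of $\omega$ to $V$ therefore satisfies
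$$\omega'^\top\mathcal D(B)\,\omega'\ge\|B\|/2-1.$$

The coordinates of $\omega'$ on $V$ are within a factor $K^2$ of one another, so $\omega_i'^2\le K^4/|V|$. Thus
$$\Lambda(B,\omega')\ge\|B\|/2-1+\ln|V|-4\ln K.$$
Comparing with (7) gives $\|B\|\le2+2\ln9+12\ln K\le7+12\ln K$. $\square$

## References

[1] Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *Journal of Algorithms*, 18, 1995.

[2] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26, 2006.

[3] A. R. Choudhury, S. Das, N. Garg, and A. Kumar. Rejecting jobs to minimize load and maximum flow-time. In *SODA*, 2015.

[4] M. D. Donsker and S. R. S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. *Proceedings of the National Academy of Sciences*, 72, 1975.

[5] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *STOC*, 1997.

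[6] G. Jin, S. Wu, J. Liu, T. Huang, and R. Mu. Enhancing robust fairness via confusional spectral regularization. In *ICLR*, 2025. arXiv:2501.13273.

[7] T. Kesselheim, M. Molinaro, and S. Singla. Supermodular approximation of norms and applications. In *STOC*, 2024. arXiv:2406.15180.

[8] T. Kesselheim and S. Singla. Online learning with vector costs and bandits with knapsacks. In *COLT*, 2020. arXiv:2010.07346.

[9] S. Koço and C. Capponi. On multi-class learning through the minimization of the confusion matrix norm. arXiv:1303.4015, 2013.

[10] W. Kotłowski, M. Wydmuch, E. Schultheis, R. Babbar, and K. Dembczyński. A general online algorithm for optimizing complex performance metrics. In *ICML*, 2024.

[11] E. Morvant, S. Koço, and L. Ralaivola. PAC-Bayesian generalization bound on confusion matrix for multi-class classification. In *ICML*, 2012.

[12] G. Neu and N. Zhivotovskiy. Fast rates for online prediction with abstention. In *COLT*, 2020.

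[13] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

[14] E. Oja. Simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 15, 1982.

[15] L. Ralaivola. Confusion-based online learning and a passive-aggressive scheme. In *NIPS*, 2012.

[16] A. Sayedi, M. Zadimoghaddam, and A. Blum. Trading off mistakes and don't-know predictions. In *NIPS*, 2010.

[17] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26, 1978.
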